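# A short proof of the hardness of the Probabilistic $p$-Center problem under Pressure on subgrids

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Probabilistic $p$-Center problem under Pressure (Min P$p$CP) asks for $p$ shelters in a graph that minimize the expected evacuation radius when one random vertex catches fire. Demange, Haddad and Murat proved that, unless P = NP, no ratio less than $\frac{56}{55}$ can be guaranteed in polynomial time on subgrids with degrees 2 or 3 and unit lengths. We give a simpler proof, which also raises the bound to $\frac43$ on connected subgrids. It takes a hard instance of Min Dominating Set and attaches many 4-cycles to it, on which a fire is harmless. We also give a short, separate proof of their approximation result.

## 1. Introduction

Min P$p$CP was introduced by Demange, Haddad and Murat (2018) as a model for placing shelters against wildfires. The vertices of a graph are zones of a landscape, and its edges join neighboring zones. A fire breaks out in one zone, chosen uniformly at random, and everybody has to reach a shelter without crossing that zone. People in the burning zone may leave it in the worst possible direction. Subgrids are natural instances, since they describe landscapes cut into square zones.

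Without fires, this is the Min $p$-Center problem, for which 2 is the best possible ratio unless P = NP (Hsu and Nemhauser, 1979; Hochbaum and Shmoys, 1985). The lower bound comes from the gap between radius 1 and radius 2. Fires can close this gap, because the evacuation radius of a dominating set is typically 2.

The main theorem of Demange, Haddad and Murat (2020), cited below as [DHM], recovers a gap of $\frac{56}{55}$ on subgrids. Its proof analyzes the minimum dominating sets of the hard instance, in order to find scenarios of radius 1 inside it. We instead add such scenarios outside the hard instance. The structure of its dominating sets then plays no role.

Section 2 defines the problem and discusses earlier work. Section 3 proves the hardness result. Section 4, which Section 3 does not use, proves the approximation result. Table 1 lists the bounds, with $\overline{\deg}(G)$ denoting the average degree.

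| Instance class | Type of bound | [DHM] | This paper |
|---|---|---|---|
| Connected subgrids, degrees 2 or 3, unit lengths | lower | $56/55$ | **4/3** (Theorem 1) |
| The same, connectivity not required | lower | $56/55$ | **2** (Remark 1) |
| Connected graphs, lengths in $[\ell,2\ell]$ | upper | $4\overline{\deg}(G)+2$ | the same (Theorem 2) |

*Table 1. Bounds on the approximation ratio of Min P$p$CP.*

## 2. The Probabilistic $p$-Center problem under Pressure

### 2.1. Definition of the problem

Let $G=(V,E)$ have positive edge lengths $\ell_{uv}$ and shortest-path distance $d$. The *radius* of a set $C\subseteq V$ of shelters is $r(C)=\max_{v}d(v,C)$.

In *scenario* $s\in V$, the vertex $s$ is on fire. For $v\ne s$, let $d^s(v,C)$ be the distance from $v$ to $C\setminus\{s\}$ in $G-s$, which is $+\infty$ if there is no path. The *evacuation distance* of a vertex $j$ is

$$
r^s(C,j)=\begin{cases}
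0&\text{if } j\in C,\\
d^s(j,C)&\text{if } j\notin C,\ j\neq s,\\
\max_{v:\,sv\in E}\ \{\ell_{sv}+d^s(v,C)\}&\text{if } j=s\notin C.
\end{cases}
$$

The *evacuation radius* and the *probabilistic radius* are

$$
r^s(C)=\max_{j\in V}r^s(C,j),\qquad \mathbb E(C)=\frac1{|V|}\sum_{s\in V}r^s(C).
$$

> **Min P$p$CP**
> *Instance:* an edge-weighted graph $G$ and an integer $p$.
> *Feasible solutions:* the sets $C\subseteq V$ with $|C|\le p$ and $\mathbb E(C)<\infty$.
> *Objective:* minimize $\mathbb E(C)$.

A finite evacuation distance is the length of a walk to $C$ in $G$. Hence $r^s(C)\ge r(C)$ for every $s$, and

$$\mathbb E(C)\ge r(C).\tag{1}$$

### 2.2. Related work

Demange, Haddad and Murat (2018) obtained the lower bound $\frac{20}{19}$ for planar graphs with degrees 2 or 3. The closest work to ours, and the only earlier proof for subgrids that we know, is [DHM, Theorem 1]. It reduces from planar Min Vertex Cover, using two edge gadgets with 13 and 16 inner vertices and an auxiliary graph. It then puts dominating sets into a normal form and determines the evacuation radius of every scenario.

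We keep from [DHM] the idea of separating dominating sets from other sets at the value 2. This is Lemma 4 below, which corresponds to their Lemmas 5 and 6 and which we reprove. Lemma 1 is folklore. Combining it with a grid drawing is the classical way to show that domination is hard on subgrids (Clark, Colbourn and Johnson, 1990). Padding is also a standard device. What is new here is the particular padding of Transformation 2, and its use in place of the gadget analysis.

### 2.3. Further notation

A *subgrid* is a finite induced subgraph of the square lattice $\mathbb Z^2$. It is thus given by its set of points, and it is triangle-free. A *square* is a 4-cycle.

A set $D$ *dominates* $G$ if every vertex outside $D$ has a neighbor in $D$. The minimum size of such a set is $\gamma(G)$. A square has $\gamma=2$.

## 3. Hardness result

All edge lengths are 1 in this section. We use two classical facts.

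**Fact 1** (Kikuno, Yoshida and Kakuda, 1980). *Computing $\gamma(G)$ is NP-hard for planar graphs with degrees 2 or 3, and even for cubic planar graphs.*

We need only degrees 2 or 3. The Appendix derives that case in a few lines from planar Min Vertex Cover, the starting point of [DHM].

**Fact 2** (Valiant, 1981; Tamassia and Tollis, 1989). *A planar graph of maximum degree at most 4 can be drawn in polynomial time in a grid of polynomial size. Its vertices become distinct lattice points, and its edges become lattice paths that meet only at common ends.*

### 3.1. Global blueprint of the proof

Let $G$ be a connected planar graph with degrees 2 or 3. Transformation 1 turns $G$ into a subgrid $H$. Transformation 2 attaches many squares to $H$, giving a subgrid $F$. Each step adds a known amount to $\gamma$.

Every non-dominating set of $F$ has probabilistic radius at least 2. On the other hand, a suitable minimum dominating set has evacuation radius at most 1 when the fire is on an attached square, and at most 2 otherwise. These squares contain almost half of the vertices, so this set has value at most about $\frac32$. An algorithm with ratio less than $\frac43$ must therefore find a dominating set whenever the budget $p$ allows one.

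### 3.2. The transformations and their properties

**Lemma 1.** *Inserting three vertices on an edge increases $\gamma$ by exactly 1.*

*Proof.* Let $G'$ be obtained from $G$ by replacing the edge $uv$ with the path $u,x,y,z,v$.

Given a dominating set $D$ of $G$, add $z$ if $u\in D$, add $x$ if $u\notin D$ and $v\in D$, and add $y$ otherwise. The result dominates $G'$.

Conversely, a dominating set $D'$ of $G'$ meets $\{x,y,z\}$, since it dominates $y$. If it contains at least two of these vertices, replace them with $u$. If it contains exactly one, delete that vertex. Deleting $y$ affects neither $u$ nor $v$. If the deleted vertex is $x$, then $z$ was dominated by $v$, so $v\in D'$ dominates $u$ in $G$. The case of $z$ is symmetric. In all cases we obtain a dominating set of $G$ of size at most $|D'|-1$. ∎

**Transformation 1** (from $G$ to $H$). Draw $G$ by Fact 2 and multiply all coordinates by 12. Each unit step becomes a *segment* of length 12. For each edge of $G$, choose one of its segments, with midpoint $m$. If the segment is horizontal, replace the point $m$ with the five points

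$$m+(-1,1),\quad m+(-1,2),\quad m+(0,2),\quad m+(1,2),\quad m+(1,1).$$

If it is vertical, do the same with the two coordinates exchanged. Let $H$ be the subgrid induced by the lattice points of the resulting drawing.

```
          o-o-o
          |   |
          o   o
          |   |
  ...-o-o-o   o-o-o-...
```

*Figure 1. A detour. It lengthens the path by 4.*

**Lemma 2.** *$H$ is connected, has degrees 2 or 3, and satisfies $\gamma(H)=\gamma(G)+K$, where $K=(|V(H)|-|V(G)|)/3$.*

*Proof.* After scaling, two adjacent lattice points of the drawing lie on a common segment, so there is no unwanted adjacency. The detours create none either. Indeed, in the maximum norm, a detour stays within distance 2 of its midpoint $m$, whereas $m$ is at distance at least 6 from every other segment.

Thus $H$ is a subdivision of $G$. Each edge of $G$ has become a path of length $12\lambda+4\equiv1\pmod 3$, for some integer $\lambda$. So $H$ arises from $G$ by $K$ insertions of three vertices, and Lemma 1 applies. ∎

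**Transformation 2** (from $H$ to $F$, for an integer $N\geq1$). Let $z$ be the highest of the rightmost vertices of $H$. It has no neighbor above it or to its right, so it has degree 2. Translate $H$ so that $z=(-2,0)$. The subgrid $F$ consists of $H$ and the following points, where $1\le i\le N$:

- the *ring*, formed by the $6N+6$ lattice points on the boundary of $[0,3N+1]\times[-1,1]$;
- the $2N$ *attached squares* $\{3i-1,3i\}\times\{3,4\}$ and $\{3i-1,3i\}\times\{-3,-4\}$;
- the $2N+1$ *links* $(-1,0)$ and $(3i-1,\pm2)$.

```
            o-*   o-*
            | |   | |
            *-o   *-o
            |     |
            w     w
            |     |
        o-o-*-o-o-*-o-o
        |             |
 H: z-w-*             *
        |             |
        o-o-*-o-o-*-o-o
            |     |
            w     w
            |     |
            *-o   *-o
            | |   | |
            o-*   o-*
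```

*Figure 2. The subgrid $F$ for $N=2$. The letters w are the links. The stars are the shelters of $C_0$ outside $H$.*

Call $H$ and the attached squares the *blocks*. Mark every third vertex of the ring, starting from $(0,0)$. The $2N+2$ marked vertices are $(0,0)$, $(3N+1,0)$ and the points $(3i-1,\pm1)$.

Each block is connected to the rest of $F$ only through its own link, which joins one vertex of the block to a marked vertex. Hence $F$ is connected and has degrees 2 or 3. With $n=|V(H)|$, it has $n+16N+7$ vertices.

Let $C_0$ consist of:

- a minimum dominating set of $H$;
- the marked vertices;
- in each attached square, the corner adjacent to the link and the opposite corner.

**Lemma 3.** *$C_0$ is a minimum dominating set of $F$. In particular, $\gamma(F)=\gamma(H)+6N+2$.*

*Proof.* The marked vertices dominate the ring and the links, and $C_0$ contains a minimum dominating set of each block. So $C_0$ dominates $F$, and $|C_0|=\gamma(H)+(2N+2)+4N$.

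Let $D$ be any dominating set of $F$, and let $B$ be a block with link $w$. Take $D\cap(B\cup\{w\})$ and replace $w$, if present, with its neighbor in $B$. The result dominates $B$, so $|D\cap(B\cup\{w\})|\ge\gamma(B)$.

Next, consider the $2N+2$ ring vertices that immediately follow a marked vertex clockwise. They have degree 2 in $F$, and their closed neighborhoods partition the ring. So $D$ has at least $2N+2$ vertices on the ring. Adding these bounds over disjoint sets gives $|D|\ge|C_0|$. ∎

### 3.3. Relations between Min P$p$CP and dominating sets

**Lemma 4.** *Let $C$ be a set of vertices in a triangle-free graph of minimum degree at least 2. If $C$ is not dominating, then $\mathbb E(C)\ge2$. If $C$ is dominating, then $r^s(C)\le2$ for every $s$.*

*Proof.* The first statement follows from (1). For the second, let $j\notin C$.

If $j=s$, then each neighbor of $s$ is in $C$ or adjacent to $C=C\setminus\{s\}$. Hence $r^s(C,s)\le2$.

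If $j\ne s$, then $r^s(C,j)=1$ unless $s$ is the only neighbor of $j$ in $C$. In that case $j$ has another neighbor $v\notin C$. This vertex has a neighbor in $C$, which is not $s$ because there is no triangle. Hence $r^s(C,j)\le2$. ∎

**Lemma 5.** *In $F$, we have $\displaystyle \mathbb E(C_0)\le 2-\frac{8N}{n+16N+7}$.*

*Proof.* By Lemma 4, it suffices to show that $r^s(C_0)\le1$ for each of the $8N$ vertices $s$ of the attached squares. Let $Q$ be the square containing $s$, and let $j\notin C_0$.

If $j\notin Q$, then $j$ is adjacent to a shelter outside $Q$; for the link of $Q$, this shelter is a marked vertex. If $j\in Q$, then $j$ has exactly two neighbors, and both are shelters. So $r^s(C_0,j)=1$, whether or not $j=s$. ∎

### 3.4. The theorem

**Theorem 1.** *Unless P = NP, no polynomial-time algorithm approximates Min P$p$CP with a ratio $\rho<\frac43$, even on connected subgrids with degrees 2 or 3 and all edge lengths equal to 1. In particular, no ratio less than $\frac{56}{55}$ can be guaranteed on this class.*

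*Proof.* Suppose that $\mathtt A$ is such an algorithm. Since $\rho\cdot\frac32<2$, we can fix an integer $q\geq1$ with

$$\rho\left(2-\frac{8q}{16q+1}\right)<2.$$

(For $\rho<\frac{56}{55}$, the value $q=1$ suffices.)

Let $G$ be a connected planar graph with degrees 2 or 3, and let $0\le k\le|V(G)|$. Build $H$, and then $F$ with $N=q(n+7)$. This takes polynomial time. Set $p=k+K+6N+2$. By Lemmas 2 and 3,

$$\gamma(G)\le k\iff\gamma(F)\le p.$$

Run $\mathtt A$ on $(F,p)$ for at most its polynomial time bound, and accept if it returns a dominating set of $F$ of size at most $p$.

If $\gamma(F)>p$, there is no such set and we reject. If $\gamma(F)\le p$, then $C_0$ is feasible. By Lemma 5, the solution $C$ returned by $\mathtt A$ satisfies

$$\mathbb E(C)\le\rho\,\mathbb E(C_0)\le\rho\left(2-\frac{8q}{16q+1}\right)<2.$$

By Lemma 4, $C$ is dominating, and we accept.

We can therefore compute $\gamma(G)$ in polynomial time. Since $\gamma$ is additive over connected components, Fact 1 gives P = NP. ∎

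**Remark 1.** The ring and the links serve only to make $F$ connected. If disconnected subgrids are allowed, let $F$ be $H$ together with $M$ isolated squares, so that $\gamma(F)=\gamma(H)+2M$. Take a minimum dominating set of $H$ and two opposite corners of each square. As in Lemma 5, this set has probabilistic radius at most $1+\frac{n}{n+4M}$. With $M=qn$ and $q$ large, the same proof excludes every ratio $\rho<2$.

## 4. Approximation result

We now reprove [DHM, Theorem 3]. As in that paper, $G$ is connected and $2\le p\le|V|$. A set $C$ with $|C|\le p$ is feasible exactly when, for every $s$, it meets every component of $G-s$.

### 4.1. From the radius to the probabilistic radius

The next proposition and its coloring argument come from [DHM, Proposition 2].

**Proposition 1.** *If all lengths lie in $[\ell,2\ell]$ and $C$ is feasible, then $r^s(C)\le(2\deg(s)+1)\,r(C)$ for every $s$.*

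*Proof.* Put $r=r(C)$ and $\delta=d(s,C)\le r$. Let $Z$ be the set of vertices $v\ne s$ with $d^s(v,C)\le r$. For any other vertex of $G-s$, a shortest path to $C$ in $G$ contains $s$. So this vertex is within distance $r-\ell-\delta$, in $G-s$, of some neighbor of $s$. Color it with that neighbor.

Let $x\ne s$. By feasibility, there is a path from $x$ to $Z$ in $G-s$. Start at $x$. As long as the current vertex is outside $Z$, move by a shortest route in $G-s$ to the last vertex of the path with the same color, and then follow the next edge of the path. Each such step uses up one color and costs at most $2(r-\ell-\delta)+2\ell=2r-2\delta$. Therefore

$$d^s(x,C)\le\deg(s)(2r-2\delta)+r .$$

This proves the bound for every vertex other than $s$. If $s\in C$, its evacuation distance is 0. Otherwise $\delta\ge\ell$, and the saving $2\delta\deg(s)\ge2\ell$ pays for the first edge out of $s$. ∎

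### 4.2. The approximation algorithm

An *articulation component* is a component of $G-a$, where $a$ is an articulation point. Let $A_1,\dots,A_k$ be the inclusion-minimal ones, called MACs in [DHM], and let $a_1,\dots,a_k$ be the corresponding articulation points. By the feasibility criterion above, a set $C$ with $|C|\le p$ is feasible exactly when $|C|\ge2$ and $C$ meets every $A_i$.

The MACs are pairwise disjoint. To see this, note first that $A_i$ contains no articulation point $a$. Otherwise the connected set $V\setminus A_i$ would lie in one component of $G-a$, and another component would be strictly contained in $A_i$. So $A_i$ is a connected subset of $G-a_j$. If it meets $A_j$, it is contained in $A_j$, and hence equal to it by minimality.

If $k>p$, there is thus no feasible solution. Otherwise we proceed as follows.

**Algorithm 1.** For $i\le k$, let $y_i$ be a vertex of $A_i$ farthest from $a_i$. For $k<j\le p$, let $y_j$ be a vertex farthest from $\{y_1,\dots,y_{j-1}\}$, with $y_1$ arbitrary if $k=0$. Return $C=\{y_1,\dots,y_p\}$.

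The first step is the choice that [DHM] makes for large MACs. The second is the farthest-first traversal of Gonzalez (1985). The output is feasible.

**Proposition 2.** *For every feasible $C^*$, we have $r(C)\le2r(C^*)$.*

*Proof.* Put $r^*=r(C^*)$ and suppose that $r(C)>2r^*$. Let $y_{p+1}$ be a vertex farthest from $C$. Then

$$d(y_i,y_j)>2r^*\quad\text{whenever } i<j \text{ and } k<j\le p+1.\tag{2}$$

Let $c_i$ be a vertex closest to $y_i$ in $C^*\cap A_i$ if $i\le k$, and in $C^*$ if $i>k$. Since $|C^*|\le p$, we have $c_i=c_j=c$ for some $i<j$. The MACs are disjoint, so $j>k$ and $d(y_j,c)\le r^*$.

By (2), $d(y_i,c)>r^*$. Hence $i\le k$, and the vertex of $C^*$ closest to $y_i$ lies outside $A_i$. It follows that $d(y_i,a_i)\le r^*$, so all of $A_i$ is within distance $r^*$ of $a_i$.

Now either $y_j\in A_i$, or a shortest path from $y_j$ to $c\in A_i$ contains $a_i$. In both cases $d(y_j,a_i)\le r^*$. Thus $d(y_i,y_j)\le2r^*$, contradicting (2). ∎

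**Theorem 2.** *On connected graphs with lengths in $[\ell,2\ell]$, Algorithm 1 approximates Min P$p$CP in polynomial time with ratio $4\overline{\deg}(G)+2$.*

*Proof.* Let $C^*$ be optimal. Averaging Proposition 1 over $s$, and then using Proposition 2 and (1), we get

$$\mathbb E(C)\le(2\overline{\deg}(G)+1)\,r(C)\le(4\overline{\deg}(G)+2)\,r(C^*)\le(4\overline{\deg}(G)+2)\,\mathbb E(C^*).\qquad∎$$

## 5. Conclusion

The hardness of approximating Min P$p$CP on subgrids can be proved without examining the dominating sets of the hard instance. It suffices to attach enough squares, and doing so improves the bound from $\frac{56}{55}$ to $\frac43$. On connected subgrids with degrees 2 or 3 and unit lengths, the best achievable ratio lies between $\frac43$ and 14, unless P = NP. We do not know whether the bound 2 of Remark 1 extends to this class.

## Appendix. Fact 1 for degrees 2 or 3

Computing the minimum size $\tau(G)$ of a vertex cover is NP-hard for planar graphs $G=(V,E)$ of maximum degree 3 (Garey and Johnson, 1977). Deleting an isolated vertex preserves $\tau$. Deleting a vertex of degree 1 together with its neighbor lowers $\tau$ by 1. So we may assume that all degrees are 2 or 3.

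Replace each edge $uv$ with a square $abcd$ and the edges $ua$ and $cv$. (The gadgets of [DHM] are subdivisions of this one.) The resulting graph $G'$ is planar with degrees 2 or 3. We show that $\gamma(G')=\tau(G)+|E|$.

Given a vertex cover $U$ of $G$, add from each square the vertex $c$ if $u\in U$, and the vertex $a$ otherwise. The result dominates $G'$.

Conversely, let $D$ dominate $G'$. It has at least one vertex in each square, in order to dominate $b$, and at least two if $u,v\notin D$. So $D\cap V$, together with one end of each edge that it misses, is a vertex cover of size at most $|D|-|E|$. ∎
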